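# The Tradeoff Between Coordination and Weighted Sum Rate Calls in Layered Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In layered resource allocation, an upper layer adjusts the weights of $N$ users and calls weighted sum rate maximization as a subroutine. When the peak rates are within a constant factor of each other, a central controller reaches relative accuracy $\epsilon$ in $O(N\log(N/\epsilon))$ calls. We ask how many calls are needed when each user sets its own weight, using exact observations of its own rates and $B$ broadcast bits per call. For large $N$ and $\epsilon$ below a fixed inverse power of $N$, we prove that proportional, harmonic-mean, and max-min fairness require $\Omega(N^2\log(1/\epsilon)/(B+\log N))$ calls on the worst rate region, whatever the memory and computing power of the users. This holds for deterministic schemes with an exact subroutine, and for randomized schemes with a subroutine accurate to $\epsilon^{6/5}$. The bound is attained within a factor $O(\log^2N)$ for $1\le B\le N$. With no control channel, $O(N^2\log^2(N/\epsilon))$ calls suffice if every two users compete for a resource. Without the competition assumption, a randomized scheme with no control channel needs only $\mathrm{poly}(N)\log^3(1/\epsilon)$ calls, provided that the subroutine is exact and the utility is separable.**

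***Index Terms*—Distributed algorithms, dual decomposition, network utility maximization, oracle complexity, proportional fairness.**

## I. Introduction

For many multiuser channels, the capacity region is accessed through an algorithm that maximizes a weighted sum rate. A fair allocation is then found by an upper layer that searches for suitable weights [1]–[3]. The cost of the search is the number of calls to the lower layer. Ng, Shum, Sung, and Lok [1] compared Gauss–Seidel and subgradient weight updates by this measure. They found the former faster in simulation and the latter easier to distribute, and suggested that performance trades off against distributed operation. Whether such a tradeoff is inherent, or belongs only to these two algorithms, was left open.

This paper shows that the tradeoff is inherent and determines it up to logarithmic factors, in the worst case over rate regions and at high accuracy. Each user sees its own rate exactly, and a coordinator that sees all rates may broadcast $B$ bits per call. For $1\le B\le N$, a deterministic upper layer needs about $N^2\log(1/\epsilon)/B$ calls, and this many suffice. Thus, every such scheme with a few control bits per call is slower than centralized cutting planes by a factor of nearly $N$. The same holds for randomized schemes if the subroutine has a small numerical error. For randomized schemes with an exact subroutine, we prove a weaker bound, with $N^{5/4}$ in place of $N^2$.

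The price is paid in $N$ rather than in $\epsilon$. With noiseless rate observations and a common clock, a number of calls polynomial in $N$ and $\log(1/\epsilon)$ is possible without any control channel. For an exact subroutine and a separable utility, this requires no assumption on how the users affect one another.

Lower bounds on communication in convex optimization go back to Tsitsiklis and Luo [4], and quantized gradient methods are analyzed in [5]. Quadratic bounds are known for feasibility problems when each query reveals one coordinate or one inner product of the separating vector [6]. Superlinear bounds are known when memory is subquadratic [7]–[9]. These results do not cover our model, in which memory is unlimited and every call delivers $N$ exact real numbers to the users. We know of no earlier superlinear bound in this model.

Our construction does borrow from that literature. Combining a random-matrix barrier with a Nemirovski-type function [10] is due to Marsden *et al.* [7]. The principle that few bits about the matrix confine useful queries to a small subspace appears in [7] and, in the form closest to ours, in [9]. The Wishart recursion used for randomized schemes comes from [11]. The new step is a rate region in which one set of users can learn the matrix but cannot use it, because the users who need it observe almost nothing about it.

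On the algorithmic side, payoff-based utility maximization without messages is studied in [12] and [13], for general finite action sets. These works assume interdependence among users, and the time bounds in [13] are exponential in $N$. Signaling through one's actions is familiar from multiplayer bandits [14]. We combine it with the standard cutting-plane certificates of [15], and we remove the need for interdependence by assigning priorities according to the influences discovered so far.

The model is given in Section II. The lower bounds are proved in Section III, and the schemes are presented in Section IV.

## II. Motivating Example and Problem Formulation

Consider the two algorithms compared in [1] for the parallel Gaussian broadcast channel (BC). In the subgradient method with a separable utility, user $i$ updates its weight from its own rate alone. In the Gauss–Seidel method, the users take turns in running a bisection search. One broadcast bit per call can give the direction of the search, and another can end the turn. Methods that share a few aggregates per call, such as step sizes or inner products, need a few words of broadcast. The following model contains all of these.

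The rate region $\mathcal C\subseteq[0,b]^N$, $N\ge2$, is compact, convex, and *comprehensive*, i.e., $0\preceq R'\preceq R\in\mathcal C$ implies $R'\in\mathcal C$. It contains each unit vector $e_i$, so the peak rate $b_i$ of user $i$ lies in $[1,b]$. Unlike [1], we allow flat faces. Let
$$h(\mu)=\max_{R\in\mathcal C}\mu\cdot R .$$
A subroutine is *$\delta$-accurate* if, given $\mu\succeq0$, it returns $R\in\mathcal C$ with $\mu\cdot R\ge h(\mu)-\delta\|\mu\|_1$. It may keep a state between calls, as a warm-started solver does. It is *exact* if $\delta=0$ and its output is a fixed function of $\mu$.

The utility $U$ is concave, nondecreasing, and upper semicontinuous, and may take the value $-\infty$. For $0<\epsilon\le1/2$, a rate vector $\bar R$ is *$\epsilon$-optimal* if
$$U(\bar R)\ge U((1-\epsilon)R)\quad\text{for all }R\in\mathcal C .$$
The $\alpha$-fair utility is $\sum_i\ln R_i$ for $\alpha=1$, $\sum_iR_i^{1-\alpha}/(1-\alpha)$ for $1<\alpha<\infty$, and $\min_iR_i$ for $\alpha=\infty$. We write $\ell=\log_2(Nb/\epsilon)$.

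In a *$B$-bit scheme*, everyone knows $N$, $b$, $\epsilon$, and $U$, but not $\mathcal C$. Each call $t=1,\dots,T$ has three steps.

1) Each user $i$ chooses $\mu_i(t)\ge0$ from its own past rates and the past broadcasts.
2) The subroutine returns $R(t)$, and user $i$ observes $R_i(t)$.
3) A coordinator, which has seen all weights and rates, broadcasts $B$ bits.

Memory and computation are unrestricted, and a randomized scheme may use a common random seed. The output is a *schedule* $\bar R=\sum_t\lambda_tR(t)$ with $\lambda_t\ge0$ and $\sum_t\lambda_t\le1$, i.e., a time sharing of operating points that the lower layer has produced. In our schemes, all users know the $\lambda_t$ at the end. Our lower bounds hold even if the $\lambda_t$ are chosen with full knowledge of $\mathcal C$.

We call $\mathcal C$ *competitive* if
$$R_i+R_j\le b_i+b_j-\epsilon\quad\text{for all } R\in\mathcal C,\ i\ne j .$$
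In a parallel Gaussian BC with positive gains, a user needs all the power to reach its peak rate. Its region is therefore competitive for all small $\epsilon$.

## III. Lower Bound on the Number of Calls

The main result of this section is the following.

*Theorem 1:* There are absolute constants $c,C_0,N_0>0$ with the following property. Let $N\ge N_0$, $\epsilon\le N^{-C_0}$, $B\ge0$, and $1\le\alpha\le\infty$. Suppose that a $B$-bit scheme with $T$ calls finds an $\epsilon$-optimal schedule for the $\alpha$-fair utility on every competitive region with $b=4$.

(a) If the scheme is deterministic and succeeds with every exact subroutine, then
$$T\ge c\,\frac{N^2\log(1/\epsilon)}{B+\log N}.\tag{1}$$

(b) If it is randomized and succeeds with probability at least $1/2$ with every $\epsilon^{6/5}$-accurate subroutine, then (1) holds.

(c) If it is randomized and succeeds with probability at least $1/2$ with every exact subroutine, then (1) holds with $N^{5/4}$ in place of $N^2$.

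The subroutine in (b) is more accurate than a central controller needs, since $\delta=\epsilon/(6N)$ suffices for Proposition 7 below.

### A. A Family of Rate Regions

Put $n=\lfloor N/6\rfloor$, $\tau=\epsilon^{9/20}$, and $\rho=\epsilon^{2/5}$. We choose $C_0$ so large that $\epsilon^{1/40}$ is below each of the finitely many fixed powers of $1/N$ that arise. Unmarked norms are Euclidean or operator norms, and $o(1)$ refers to $N\to\infty$.

Let $A$ be an $n\times n$ matrix with rows $a_i$ and Frobenius norm $\|A\|_F\le1$. Let $G$ be a compact convex subset of the unit ball of $\mathbb R^n$, and let $p\in G$. For $z\in\mathbb R^{3n}$, define
$$Jz=(z,-z,0)\in\mathbb R^N,\qquad \Phi(z)=\mathbf 1+\tfrac12J\big(z-(\tau p,0,0)\big).$$
The region $\mathcal C$ is the comprehensive convex hull of three kinds of *modes*:

1) *solo modes* $4e_i$, for $1\le i\le N$;
2) *barrier modes* $\Phi(\pm(e_i,-e_i,0))$ and $\Phi(\pm(a_i,0,-e_i))$, for $1\le i\le n$;
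3) *hidden modes* $\Phi(\tau g,0,0)$, for $g\in G$.

Barrier and hidden modes lie in $[0,2]^N$ and have sum rate $N$. Hence all peak rates equal 4 and $R_i+R_j\le4$ on $\mathcal C$, so $\mathcal C$ is competitive. Since $p\in G$, we have $\mathbf 1\in\mathcal C$.

Given the weights, write $w=J^{\mathsf T}\mu=(x,y,y')$ with $x,y,y'\in\mathbb R^n$. Then $\mu\cdot\Phi(z)$ equals $w\cdot z/2$ plus a term independent of $z$. The largest value of $w\cdot z$ over the barrier modes is
$$\gamma(w)=\max\{\|x-y\|_\infty,\ \|Ax-y'\|_\infty\}.$$
A call is *matched* if $x\neq0$ and $\gamma(w)\le\tau\|x\|$. At an unmatched call, no hidden mode is better than the best barrier mode.

All our subroutines have the following form. They find the best solo or barrier mode, with a fixed rule for ties. At a matched call, they also compute a *candidate* $g\in G$, and they return its hidden mode if that is strictly better.

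We track a subspace $V\subseteq\mathbb R^n$, initially $\{0\}$. At a matched call, $y$ is adjoined to $V$ if $\operatorname{dist}(y,V)>\rho\|y\|$. At such a call, $\|x-y\|\le\sqrt n\tau\|x\|\le\rho\|x\|$, so $\|x\|/2\le\|y\|\le2\|x\|$. Consequently, after the update,
$$\operatorname{dist}(x,V)\le3\rho\|x\|,\qquad \|Ay-y'\|_\infty\le4\sqrt n\,\tau\|y\| .\tag{2}$$

The first lemma says that each new dimension of $V$ costs about $n\log(1/\epsilon)$ bits.

*Lemma 2:* Fix the seed of the scheme and an integer $k\ge1$, and suppose that
$$T\,(B+\log_24N)\le \tfrac1{80}\,nk\log_2(1/\epsilon).\tag{3}$$
Let $A$ have independent $\mathcal N(0,n^{-4})$ entries. With probability $1-o(1)$, $A$ is *good*: $\|A\|_F\le1$, and $\dim V<k$ throughout the run, for every $G$, $p$, and rule for choosing candidates.

*Proof:* By Markov's inequality, $\|A\|_F\le1$ with probability at least $1-n^{-2}$.

Call the $4n$ users whose weights determine $y$ and $y'$ the *followers*. Label each solo or barrier mode by its place in the list above, and give all hidden modes one common label. There are at most $2N$ labels. The rates of the followers are determined by the label, and do not otherwise depend on $A$, $G$, or $p$. Thus, the sequence of labels and broadcasts determines all pairs $(y(t),y'(t))$. There are at most $(2N2^B)^T$ such sequences.

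Fix a sequence and $k$ times at which the vectors $y_1,\dots,y_k$ satisfy
$$\operatorname{dist}(y_j,\operatorname{span}(y_1,\dots,y_{j-1}))>\rho\|y_j\| .$$
Given $a_i\cdot y_1,\dots,a_i\cdot y_{j-1}$, the product $a_i\cdot y_j$ is Gaussian with standard deviation at least $\rho n^{-2}\|y_j\|$. It falls in a prescribed interval of length $8\sqrt n\tau\|y_j\|$ with probability at most $4n^{5/2}\tau/\rho\le\epsilon^{1/40}$. The rows are independent, so the second inequality in (2) holds at all $k$ times with probability at most $\epsilon^{nk/40}$.

If $\|A\|_F\le 1$ and $\dim V$ reaches $k$, this event occurs for some sequence and some set of times. By (3), the union of these events has probability at most $(4N2^B)^T\epsilon^{nk/40}\le\epsilon^{nk/80}$. ■

*Lemma 3:* Suppose that a unit vector $\nu\in\mathbb R^n$ satisfies $\nu\cdot p\ge n^{-5}$, and that $\nu\cdot g\le0$ for every candidate $g$ of a run. Then no schedule of that run is $\epsilon$-optimal.

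*Proof:* Let $\bar R$ be an $\epsilon$-optimal schedule. By monotonicity, we may assume $\sum_t\lambda_t=1$. Let $\beta$ be the total time given to solo modes.

Since $\mathbf1\in\mathcal C$, the power mean of order $1-\alpha$ of the entries of $\bar R$ is at least $1-\epsilon$. As $\alpha\ge1$, so is their geometric mean. On $(0,4]$ we have $\ln r\le r-1-(r-1)^2/32$. Therefore,
$$\beta(N-4)+\|\bar R-\mathbf1\|^2/32\le-N\ln(1-\epsilon)\le2N\epsilon ,$$
which gives $\beta\le4\epsilon$ and $\|\bar R-\mathbf1\|\le8\sqrt{N\epsilon}$.

Let $u=J(\nu,\nu,A\nu)$. Then $u\cdot\mathbf1=0$, $\|u\|\le\sqrt6$, and
$$u\cdot\Phi(z)=(\nu,\nu,A\nu)\cdot z-\tau\,\nu\cdot p .$$
The first term is zero for barrier modes and nonpositive for the returned hidden modes. Also, $u\cdot4e_i\le4$. Hence,
$$-20\sqrt{N\epsilon}\le u\cdot\bar R\le-(1-\beta)\tau n^{-5}+4\beta\le-\tau n^{-5}+20\epsilon .$$
This is impossible, because $\tau=\epsilon^{9/20}$ and $\epsilon\le N^{-C_0}$. ■

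It remains to choose $G$ so that a vector $\nu$ exists whenever $\dim V<k$. In each part of Theorem 1, we assume (3) for a specified $k$ and show that the scheme fails. The negation of (3) is then the claimed bound.

### B. Exact Subroutines

Let $v_1,\dots,v_k$ be orthonormal and orthogonal to $e_1$, and put $v_{k+1}=0$. Define
$$D=\{q-\sqrt k\,e_1: q\perp e_1,\ \|q\|\le1\},\qquad g_s=\Big(1-\frac{s-1}{2k}\Big)e_1+v_s\quad(1\le s\le k+1),$$
$$G=\frac{\operatorname{conv}(D\cup\{g_1,\dots,g_{k+1}\})}{\sqrt{k+1}},\qquad p=\frac{g_{k+1}}{\sqrt{k+1}},\qquad \nu=\frac{e_1-\sum_sv_s}{\sqrt{k+1}} .$$
Then $\nu$ has nonpositive inner product with every point of $D$ and with $g_1,\dots,g_k$, whereas $\nu\cdot p=1/(2k+2)$. By Lemma 3, the scheme fails unless $g_{k+1}$ is exposed. Put $\theta=1/(20k^{3/2})$.

*Lemma 4:* Let $\|x\|=1$ and $1\le s\le k$, and suppose that $|v_r\cdot x|\le\theta$ for all $r\ge s$. Then, for each $r>s$, either $g_s$ or a point of $D$ has a larger inner product with $x$ than $g_r$ has.

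*Proof:* If $x_1>4k\theta$, then $(g_s-g_r)\cdot x\ge x_1/(2k)-2\theta>0$. Otherwise $x_1\le1/(5\sqrt k)$, so $g_r\cdot x\le1/4$. The maximum over $D$ is then $\sqrt{1-x_1^2}-\sqrt k\,x_1\ge1/2$. ■

*Proof of Theorem 1(a) and (c):* The true subroutine takes as its candidate the first maximizer of $g\cdot x$ in the order $D,g_1,\dots,g_{k+1}$, scaled by $1/\sqrt{k+1}$. Ties within $D$ are resolved by a fixed rule. This subroutine is exact.

Fix the seed and a good $A$. Consider a *truncated* subroutine that uses only $D,g_1,\dots,g_s$, where $s=\dim V<k$ after the update. In the truncated run, let $V_s$ be the subspace when its dimension first equals $s$, or the final subspace if this never happens. Then $V_s$ depends on the $v_r$ only through $v_1,\dots,v_{s-1}$. Suppose that
$$\|P_{V_s}v_r\|\le\theta/2\quad\text{for all }1\le s\le r\le k,\tag{4}$$
where $P$ denotes orthogonal projection.

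By (2) and $3\rho\le\theta/2$, Lemma 4 applies at every matched call. By induction, the true and truncated runs coincide. Thus, $p$ is never a candidate, and the scheme fails by Lemma 3.

For (a), let $k=\lfloor n/3\rfloor$. Choose the $v_s$ successively, each orthogonal to $e_1,v_1,\dots,v_{s-1}$, and $V_s$. This is possible because $2s<n$. The subspaces $V_s$ are nested, so (4) holds.

For (c), let $k=\lfloor n^{1/4}/11\rfloor$. Let $(v_s)$ be a uniformly random orthonormal frame in $e_1^\perp$, independent of $A$ and the seed. Given $v_1,\dots,v_{s-1}$, each $v_r$ with $r\ge s$ is uniform on the unit sphere of an $(n-s)$-dimensional space. Hence $\mathbb E\|P_{V_s}v_r\|^2\le2k/n$. By Theorem 11(i) in the Appendix,
$$\|P_{V_s}v_r\|\le3\sqrt{k/n}\le\theta/2$$
except with probability $e^{-\Omega(k)}$. A union bound gives (4) with probability $1-o(1)$. Averaging over the seed, we find a fixed instance on which the scheme fails with probability greater than $1/2$. ■

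*Remark:* Part (a) also applies to general convex minimization. Let $G'$ be defined like $G$, but without $g_{k+1}$, and put
$$f(w)=\max\Big\{\gamma(w),\ \tau\max_{g\in G'}g\cdot x\Big\}-\tau p\cdot x .$$
This function is convex and 3-Lipschitz. With subgradients in place of modes, the same proof makes $f$ nonnegative at every query, although $f((\nu,\nu,A\nu)/\sqrt3)<-\epsilon$. So the bound (1), with the dimension in place of $N$, holds for deterministic minimization over the unit ball in which the variables $(y,y')$ are set from their own partial derivatives and $B$ further bits per query.

### C. Inexact Subroutines

Now let $k=\lfloor n/25\rfloor$. Let $X$ be an $n\times n$ matrix with independent $\mathcal N(0,n^{-4})$ entries, and put
$$H=XX^{\mathsf T},\qquad G=\{Xu:\|u\|\le1\},\qquad p=n^{-4}e_1 .$$
By Markov's inequality and Theorem 11(ii), all singular values of $X$ lie in $[n^{-4},1]$ with probability $1-o(1)$. In that case, $G$ lies in the unit ball and contains $p$.

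The subroutine stores $V$. At a matched call, it uses the candidate
$$g=\frac{H\hat x}{\sqrt{\hat x^{\mathsf T}H\hat x}},\qquad\hat x=P_Vx .\tag{5}$$
To check its accuracy, put $a=X^{\mathsf T}x$ and $\hat a=X^{\mathsf T}\hat x$. By (2),
$$\max_{g'\in G}g'\cdot x-g\cdot x=\frac{\|a\|}2\left\|\frac a{\|a\|}-\frac{\hat a}{\|\hat a\|}\right\|^2\le\frac{2\|a-\hat a\|^2}{\|a\|}\le18n^4\rho^2\|x\| .$$
Since $\|x\|\le\|\mu\|_1$, the subroutine is $\delta$-accurate with $\delta=9n^4\tau\rho^2=9n^4\epsilon^{5/4}\le\epsilon^{6/5}$.

*Proposition 5:* Suppose that a deterministic procedure adaptively chooses at most $k$ orthonormal vectors $q_j$ and observes each $Hq_j$. Let $V$ be their span. Then $\operatorname{dist}(e_1,HV)\ge1/n$ with probability at least $0.9-o(1)$.

*Proof:* Additional queries can only decrease the distance, so assume that there are exactly $k$. Rescale $X$ to have standard Gaussian entries. We compare $X$ having $m=n$ columns with $X$ having $m=n-1$ columns.

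If $m=n-1$, then $H$ has a uniformly distributed unit null vector, which is orthogonal to $HV$. Its first coordinate has magnitude at least $1/n$ with probability $1-o(1)$. So the event holds with probability $1-o(1)$ in this case.

For either $m$, put $H_0=H$ and
$$f_j=\frac{H_{j-1}q_j}{\sqrt{q_j^{\mathsf T}H_{j-1}q_j}},\qquad H_j=H_{j-1}-f_jf_j^{\mathsf T}.$$
We claim that, given $f_1,\dots,f_{j-1}$, the matrix $H_{j-1}$ is Wishart with $m-j+1$ degrees of freedom on $\{q_1,\dots,q_{j-1}\}^\perp$. For the inductive step, write $H_{j-1}=YY^{\mathsf T}$ with $Y$ standard Gaussian on that space. Rotate the columns of $Y$ so that $Y^{\mathsf T}q_j$ is a positive multiple of the first unit vector. The rotation is independent of the part of $Y$ orthogonal to $q_j$. The first column is now
$$f_j=r_jq_j+\xi_j ,$$
where $r_j^2\sim\chi^2_{m-j+1}$ and $\xi_j$ is an independent standard Gaussian vector on $\{q_1,\dots,q_j\}^\perp$. The remaining columns are independent standard Gaussian vectors on the same subspace, and they form $H_j$. This proves the claim.

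Since $Hq_j=\sum_{i\le j}(f_i\cdot q_j)f_i$, the observations are functions of $f_1,\dots,f_k$. Only the laws of the $r_j$ depend on $m$. With $t=(n-j)/2$ and $\psi=(\ln\Gamma)'$, the relative entropy of $\chi^2_{n-j}$ with respect to $\chi^2_{n-j+1}$ is
$$\ln\Gamma(t+\tfrac12)-\ln\Gamma(t)-\tfrac12\psi(t)\le\frac{\psi'(t)}8\le\frac1{8(t-1)}\le\frac1{2n}.$$
By the chain rule and Pinsker's inequality, the two laws of the observations are within total variation distance $\sqrt{k/(4n)}\le0.1$. The event is determined by the observations, so the result follows. ■

*Proof of Theorem 1(b):* Fix the seed and a good $A$. Extend the rules of the scheme arbitrarily to all real observations, so that the run is also defined for atypical $X$.

By (5), the run depends on $H$ only through its products with a successively chosen orthonormal basis of $V$. We have $\dim V<k$, and every candidate lies in $HV$. On the event in Proposition 5, let $\nu$ be the normalized projection of $e_1$ onto $(HV)^\perp$. Then $\nu\cdot g=0$ for all candidates, and $\nu\cdot p\ge n^{-5}$.

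By Lemma 3, with probability at least $0.9-o(1)$ over $A$, $X$, and the seed, the instance is valid and the scheme fails. Hence, it fails with probability greater than $1/2$ on some fixed instance. ■

*Remark:* With $b=5$, part (b) holds even under the assumption of [1] that every Pareto-optimal point is extreme. Replace $\mathcal C$ by $\{R\succeq0:\|R\|_{\mathcal C}+t\|R\|^2\le1+16Nt\}$, where $\|\cdot\|_{\mathcal C}$ is the gauge of $\mathcal C$. This region has the required property and lies between $\mathcal C$ and $(1+16Nt)\mathcal C$. For small $t>0$, it is competitive, and the same subroutine remains $\epsilon^{6/5}$-accurate.

## IV. Distributed Weight Updates

### A. Schemes That Match the Lower Bound

*Theorem 6:* For every utility as in Section II, there are deterministic schemes that find an $\epsilon$-optimal schedule with any $\epsilon/(6N)$-accurate subroutine, using

(a) $O\big(N\ell\,(1+N\log N/B)\big)$ calls on every region, if $B\ge1$;

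(b) $O(N^2\ell^2)$ calls on every competitive region, if $B=0$.

In the setting of Theorem 1(a) and (b), part (a) is optimal within a factor $O(\log^2N)$ for $1\le B\le N$. Part (b) is optimal within a factor $O(\ell\log N)$.

We use the center-of-gravity method with a certificate [10], [15], in a form suited to communication. Put $\eta=\epsilon/(6N)$, and let $\Delta$ be the probability simplex. A *report* for $\mu\in\Delta$ is a vector $r\in\mathcal C$ with $\mu\cdot r\ge h(\mu)-4\eta$. Fix time slots of lengths
$$\kappa_j=\frac1{N+1}\Big(\frac N{N+1}\Big)^{j-1},\qquad 1\le j\le L=\lceil(N+1)\ln(2b/\eta)\rceil .$$

*Proposition 7:* A planner that receives reports $r_s$ for at most $Q=O(N\ell)$ adaptively chosen vectors $\mu_s\in\Delta$ can find indices $s_1,\dots,s_L$, at most $N+1$ of them distinct, such that
$$\sum_j\kappa_jr_{s_j}\succeq d+\tfrac\eta2\mathbf1\tag{6}$$
for some $\epsilon$-optimal vector $d$. The planner can make its queries known by announcing $O(N\log N)$ bits per query.

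*Proof:* Start with $K_1=\Delta$, and let $\mu_s$ be the centroid of $K_s$. Let $d_s$ maximize $U$ over
$$\{R\in[0,b]^N:\mu_s\cdot R\le\mu_s\cdot r_s-2\eta\}.$$
Since $h(\mu_s)\ge1/N$, the right-hand side of the constraint is at least $(1-\epsilon)h(\mu_s)$. The set therefore contains $(1-\epsilon)\mathcal C$, and $d_s$ is $\epsilon$-optimal.

Put $c_s=r_s-d_s$ and $\varphi(\mu)=(\mu-\mu_s)\cdot c_s$. Note that $\mu_s\cdot c_s\ge2\eta$. If $\varphi$ vanishes on $\Delta$, then $\mu\cdot c_s\ge2\eta$ throughout $\Delta$, and the search stops. Otherwise, scale $\varphi$ so that $\max_{K_s}|\varphi|=1$.

The affine functions on $\Delta$ that vanish at $\mu_s$ form an $(N-1)$-dimensional space with norm $\max_{K_s}|\cdot|$. For $\sigma=1/(20N^2)$, its unit ball has a $\sigma$-net of size at most $(3/\sigma)^{N-1}$. The planner announces an element $\hat\varphi$ of a fixed such net within $\sigma$ of $\varphi$, and sets
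$$K_{s+1}=\{\mu\in K_s:\hat\varphi(\mu)\le\sigma\}.$$
Every discarded $\mu$ has $\varphi(\mu)>0$, and hence $\mu\cdot c_s>2\eta$.

On $K_{s+1}$ we have $\varphi\le2\sigma$. By Theorem 10, $\min_{K_s}\varphi\le-1/N$. Contracting $K_{s+1}$ toward a minimizer by the factor $1+2\sigma N$ thus moves it into $K_s\cap\{\varphi\le0\}$. By Theorem 10 again,
$$\operatorname{vol}K_{s+1}\le(1+2\sigma N)^{N-1}(1-1/e)\operatorname{vol}K_s\le0.7\operatorname{vol}K_s .$$

After $O(N\ell)$ steps, the remaining volume is less than $t^{N-1}\operatorname{vol}\Delta$, where $t=\eta/(2b)$. For each $\mu\in\Delta$, the set $(1-t)\mu+t\Delta$ then contains a discarded point, so $\max_s\mu\cdot c_s\ge\eta$. By the minimax theorem, some probability vector $\pi$ satisfies $\sum_s\pi_sc_s\succeq\eta\mathbf1$. By concavity, $d=\sum_s\pi_sd_s$ is $\epsilon$-optimal.

By Carathéodory's theorem, $\sum_s\pi_sr_s$ is a convex combination of at most $N+1$ reports. Assign each slot in turn to the report with the largest unassigned coefficient. Before slot $j$, the unassigned total is $(N+1)\kappa_j$, so the slot always fits. At the end, at most $\eta/(2b)$ is unassigned, which proves (6). ■

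*Proof of Theorem 6:* For (a), the coordinator acts as the planner, and the users compute each centroid from its announcements. The returned vectors are reports. Each announcement occupies $O(1+N\log N/B)$ calls, and the final indices take $O(N\ell\log N)$ bits.

For (b), each user $i$ first obtains an estimate $\hat b_i\in[b_i-\delta,b_i]$ from a call with $\mu=e_i$. Here $\delta\le\epsilon/12$.

To send a bit from user $j$ to user $i$, set $\mu_i=1$ and $\mu_j\in\{0,4b/\epsilon\}$, with all other weights zero. If $\mu_j=0$, then $R_i\ge\hat b_i-\epsilon/12$. Otherwise, $R_j\ge b_j-\epsilon/4-2\delta$, and competitiveness gives $R_i\le\hat b_i-\epsilon/2$. So user $i$ can decode the bit.

User 1 acts as the planner, following a fixed timetable. For each query, it sends every user its weight, rounded down to a multiple of
$$\omega=\eta/(Nb).$$
One call is made with these weights, and the users send back their rates, rounded down to multiples of $\eta$. The two roundings and the subroutine each lose at most $\eta$, so the result is a report. Each query takes $O(N\ell)$ calls. Sending the final indices to all users takes $O(N^2\ell\log N)$ calls. ■

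### B. Arbitrary Regions Without a Control Channel

On a general region, users may influence each other in one direction only, only at special weights, or not at all. They do not know beforehand which case applies.

*Theorem 8:* Let $U(R)=\sum_iU_i(R_i)$ or $U(R)=\min_iR_i$. There is a randomized $0$-bit scheme with $O(N^{13}\ell^3)$ calls that, on every region and with every exact subroutine, finds an $\epsilon$-optimal schedule with probability at least $1-\epsilon$.

The exponent has not been optimized. For a set $S$ of users, let $\mathcal C_S$ be the projection of $\mathcal C$ onto their coordinates, and let $h_S$ be its support function. Let $U_S$ be the corresponding sum or minimum.

For $\sigma>0$, put $\zeta=\sigma\eta/8$. Call a weight vector $\mu$ on $S$ *stable* if any two points of $\mathcal C_S$ with weighted sum rate at least $h_S(\mu)-\zeta$ differ by at most $\eta/2$ in each coordinate.

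*Lemma 9:* If the weights are independent and each is uniform on an interval of length $\omega$, then $\mu$ is unstable with probability at most $8Nb\sigma/(\eta\omega)$.

*Proof:* Fix all weights except $\mu_i=t$, and let $f(t)=h_S(\mu)$ for $t\in\mathbb R$. This function is convex, with slopes in $[0,b]$. Any point within $\zeta$ of the maximum satisfies $f(t\pm\sigma)\ge f(t)-\zeta\pm\sigma R_i$. Thus, $R_i$ lies in an interval of length at most
$$f'(t+\sigma)-f'(t-\sigma)+\eta/4 .$$
The difference of derivatives is nonnegative, and its integral over $\mathbb R$ is at most $2\sigma b$. It therefore exceeds $\eta/4$ with probability at most $8\sigma b/(\eta\omega)$. Take the union over $i$. ■

*Proof of Theorem 8:* Set $\sigma=\epsilon\eta\omega/(8bN^4Q)$ and $F=2Nb/\zeta$.

*Communication.* A *probe* is a recorded pair of calls that differ at most in the weight of one publicly known user, its sender. Draw an edge $j\to i$ if the rate of user $i$ differed between the two calls of some probe with sender $j\neq i$. User $i$ knows its incoming edges.

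A probe is replayed by having the sender choose one of its two weights while all other users repeat theirs. The subroutine is a fixed function, so replaying all probes once lets every user send a bit to all its out-neighbors. Call this a *sweep*.

Let $\mathrm{Anc}(i)$ consist of $i$ and all users with a directed path to $i$. By forwarding a table of $N$ messages $N$ times, every user learns the $m$-bit messages of all its ancestors in $O(N^2m)$ sweeps. Call this a *flood*.

*The scheme.* Start with no probes, and run $N^2$ epochs on a fixed timetable. Each epoch has three steps.

1) *Grouping.* Flood the lists of in-neighbors. Each user thereby learns its ancestors and its strongly connected component $S$, called its *group*. Define
$$\operatorname{rank}(S)=(|\mathrm{Anc}(S)|-1)N+\min S\in\{1,\dots,N^2\}.$$
Distinct groups have distinct ranks. A group that contains an ancestor of another group has the smaller rank.

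2) *Planning.* For $i=1,\dots,N$, the group with least member $i$, if there is one, runs Proposition 7 on $(\mathcal C_S,U_S)$ with user $i$ as planner. The parameters $\eta$, $Q$, and $\kappa_j$ remain valid for fewer than $N$ users. Weights and rates are rounded as in Theorem 6(b) and exchanged by floods. During a query, users outside $S$ have weight zero, and each member adds to its weight a fresh uniform variable on $[0,\omega]$. The results are still reports, and all weights are at most 2. The outcome is a weight vector $\mu^{S,j}$ for each slot $j$, namely the one used in query $s_j$. A group that has not changed since the previous epoch keeps its previous outcome instead.

3) *Assembly.* For each slot $j$, begin with a call at zero weights. Then go through the pairs $(m,i)\in\{1,\dots,N^2\}\times\{1,\dots,N\}$ in lexicographic order. At step $(m,i)$, user $i$ raises its weight to $F^m\mu_i^{S,j}$ if its group $S$ has rank $m$. A call is made after every step, and together with the preceding call it is recorded as a probe with sender $i$. The last call is the operating point of slot $j$.

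The schedule gives time $\kappa_j$ to the operating point of slot $j$ in the last epoch.

*Correctness.* There are at most $N^3Q$ planning queries. By Lemma 9, all of them are stable with probability at least $1-\epsilon$. Assume that this is so.

The ancestor relation can grow at most $N^2-N$ times, so some epoch leaves it unchanged. The next epoch then has the same groups, ranks, and assembly calls, and it also leaves the relation unchanged. By induction, the last epoch creates no new ancestor.

In the last epoch, consider a slot $j$ and a group $S$ of rank $m$. Just after step $(m,N)$, the weights on $S$ are $F^m\mu^{S,j}$. All other users together contribute at most $2NbF^{m-1}=\zeta F^m$ to the weighted sum rate. Hence, the returned rates of $S$ are within $\zeta$ of maximizing $\mu^{S,j}\cdot R$ over $\mathcal C_S$. By stability, they dominate $r_{s_j}-(\eta/2)\mathbf1$.

Every later change of weight in this slot is made by a user of higher rank, which is not an ancestor of $S$. Such a change cannot alter a rate in $S$, since that would create a new ancestor. The rates of $S$ therefore persist to the operating point of the slot. By (6),
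$$U_S(\bar R_S)\ge U_S((1-\epsilon)R_S)\quad\text{for all }R\in\mathcal C .$$
Taking the sum or the minimum over the groups shows that $\bar R$ is $\epsilon$-optimal.

*Number of calls.* There are $O(N^6\ell)$ probes in all. The scheme uses $O(N^4\ell)$ floods with messages of $O(N\ell)$ bits, and hence $O(N^7\ell^2)$ sweeps. The total is $O(N^{13}\ell^3)$ calls. ■

## V. Conclusion

At high accuracy and in the worst case, a deterministic upper layer with $1\le B\le N$ control bits per call needs $N^2\log(1/\epsilon)/B$ calls, up to factors logarithmic in $N$. The same is true of randomized upper layers with a slightly inexact subroutine. Removing the control channel entirely costs only further logarithmic factors on competitive regions.

Three limitations remain. For randomized schemes with an exact subroutine, our exponents of $N$ are $5/4$ and $2$, and we have not closed this gap. The hard regions are built by time sharing, so particular channels such as the parallel Gaussian BC may admit faster schemes. Finally, our schemes economize on calls rather than on computation, and that of Theorem 8 relies on noiseless observations and a very wide range of weights.

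## Appendix

The following published results are used in the text.

*Theorem 10 (Centroids [16], [17]):* Let $K\subset\mathbb R^m$ be a convex body with centroid at the origin. A half-space whose boundary contains the origin holds at most a fraction $1-1/e$ of the volume of $K$. Moreover, $-K\subseteq mK$.

*Theorem 11 (Random Vectors and Matrices [18], [19]):* There are absolute constants $c_1,c_2>0$ for which the following hold for all $t>0$.

(i) If $v$ is uniform on the unit sphere of $\mathbb R^m$ and $f$ is 1-Lipschitz, then $\Pr\{f(v)>\mathbb Ef(v)+t\}\le2e^{-c_1mt^2}$.

(ii) The least singular value of an $n\times n$ standard Gaussian matrix is below $t/\sqrt n$ with probability at most $c_2t$.
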